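# Randomized Matrix-Free Method with Nearly Optimal Matrix-Vector Complexity for Monotone Linear Complementarity Problems with Sparse Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-norm problem of compressive sensing is often solved through the equation $\min\{z,Hz+c\}=0$, by methods that access $H$ only through matrix-vector products. We show that the number of products needed is governed by the sparsity of the solution, however ill-conditioned the matrix is. Suppose that $H$ is a monotone $n\times n$ matrix and that the suitably scaled equation has a solution with at most $s$ nonzero entries. We propose a randomized method that reaches residual $\varepsilon$ with $O(s\log^3(n/\varepsilon))$ products with $H$ and $H^T$. With one more logarithmic factor, it matches the best $s$-sparse vector, up to $\varepsilon$, for scaled problems with any separable convex Lipschitz data term. A second randomized method solves every $\ell_1$-regularized least squares problem with an $s$-sparse minimizer exactly, using $O(s^2\log(en/s))$ products with the sensing matrix and its transpose. At inverse polynomial accuracy, randomized methods need $\Omega(s)$ products, and deterministic methods need $\Omega(n/\log n)$ even for $s=1$. Our bounds count products in exact arithmetic. The other work done by the two methods is exponential in $s$.

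2020 *Mathematics Subject Classification.* 90C33, 90C60, 65K05.

*Keywords.* Compressive sensing, Linear complementarity problem, Matrix-free method, Oracle complexity, Finite termination.

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ be a sensing matrix and let $b\in\mathbf R^m$ contain noisy measurements of a sparse signal. A standard estimate of the signal is a solution of

$$\min_w\ f(w):=\tfrac12\|Aw-b\|^2+\tau\|w\|_1,\qquad \tau>0. \tag{1}$$

In large problems $A$ is available only through routines that apply $A$ and $A^T$ to a vector. This article asks how many such products are needed when the solution is sparse and nothing is known about the conditioning of $A$.

### 1.1. Reformulation of the Model

Following Figueiredo et al. [2], write $w=u-v$ with $u,v\ge0$, and put

$$z=\begin{bmatrix}u\\v\end{bmatrix},\qquad H=\begin{bmatrix}A^TA&-A^TA\\-A^TA&A^TA\end{bmatrix},\qquad c=\tau\mathbf 1+\begin{bmatrix}-A^Tb\\A^Tb\end{bmatrix}.$$

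Then (1) becomes a convex quadratic program over $z\ge0$. As in Xiao et al. [3], its optimality conditions are

$$G(z):=\min\{z,Hz+c\}=0. \tag{2}$$

An $s$-sparse minimizer of (1) gives an $s$-sparse solution of (2). We study (2) for every *monotone* matrix $H$, meaning that $z^THz\ge0$ for all $z$. Symmetry is not required, so (2) also covers the optimality conditions of linear and convex quadratic programs. We do not assume that the map $G$ is monotone.

Ibrahim et al. [1] solve (2) by combining a conjugate gradient direction with the projection step of Solodov and Svaiter [4]. A recent method of the same family is given in [5]. Their model, the linear conjugate gradient method, solves a positive definite system with $s$ unknowns in $s$ steps, whatever its condition number [6]. It is natural to ask whether about $s$ products also suffice for (2) when only $s$ unknowns, at unknown positions, are nonzero.

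Known results do not give this. One can read the whole matrix, one product per column. Accelerated gradient methods [7], and the recent faster methods for matrix games [8] and for mismatched geometries [9], need a power of $1/\varepsilon$. Linear rates for (1) such as that of [10] depend on restricted eigenvalues.

The closest earlier results are randomized. The iterative Hessian sketch of Pilanci and Wainwright [11] converges linearly for constrained least squares. Restricted to sparse vectors, it gives approximate solutions of (1) from few products, but it relies on the quadratic loss and on access to the factor $A$. Mai et al. [12] sketch sparse regression with other losses. Their sketch sizes are polynomial in $1/\varepsilon$ and, for hinge-like losses, depend on a parameter of the data. Maiti et al. [13] solve an $n\times n$ matrix game from $O(ns^5\operatorname{polylog}n)$ entries when the optimal strategies of both players are confined to $s$ actions.

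We prove the following results.

- If (2) is monotone and has an $s$-sparse solution, then $O(s\log^3(n/\varepsilon))$ products with $H$ and $H^T$ give $\|G(z)\|\le\varepsilon$ with high probability (Theorem 4.1). Bounds on the data and on the solution must be known, and they enter only through logarithms.
- If (1) has an $s$-sparse minimizer, then $O(s^2\log(en/s))$ products with $A$ and $A^T$ give an exact minimizer with high probability (Theorem 4.3). No bounds on the data are needed.
- For scaled problems with any separable convex Lipschitz loss, $O(s\log^4(mn/\varepsilon))$ products give, with high probability, a value at most $\varepsilon$ above that of the best $s$-sparse vector (Theorem 4.4). This includes systems of linear inequalities.
- At inverse polynomial accuracy, $\Omega(s)$ products are necessary. Deterministic methods, including that of [1], need $\Omega(n/\log n)$ products even when $s=1$ (Theorems 5.1 and 5.2).

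These are oracle complexity results. Our methods enumerate sparse candidates between products, so they are not proposed as practical solvers. The approximate solutions they return need not be sparse.

The main method builds on Young's multiplicative scheme for mixed packing and covering [14] and on Indyk's estimator of the $\ell_1$-norm [15]. The new ingredient is a potential function for which estimates within a factor of two suffice at every accuracy, and which also controls the complementarity gap.

Section 2 describes the method and Section 3 analyzes it. Section 4 contains the applications and Section 5 the lower bounds.

**Notation.** The symbol $\|\cdot\|$ is the Euclidean norm, $t_+=\max\{t,0\}$, and $\mathbf 1$ is the vector of ones. A vector is $s$-sparse if it has at most $s$ nonzero entries, where $1\le s\le n$ and $n\ge2$. A *product* applies the unknown matrix or its transpose to any real vector. All other data are known, and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

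## 2. Algorithm

We first put our problems in a common form. Let $\mathcal X\subset\mathbf R^n$ be a known finite set of *candidates*. Let $r(z)=Bz+r^0$, where $B\in\mathbf R^{d\times n}$ is accessed by products. On the convex hull of $\mathcal X$ consider

$$\Phi(z)=\theta(z)+\sum_{i=1}^d r_i(z)_+ \tag{3}$$

in one of two models.

**Model (a).** The function $\theta$ is known and convex.

**Model (b).** The matrix $H\in\mathbf R^{n\times n}$ is monotone, $|H_{ij}|\le\frac12$, $|c_i|\le\frac12$, and

$$\mathcal X\subset Z:=\{z\ge0:\|z\|_1\le1\}.$$

With $F(z)=Hz+c$, we take $\theta(z)=z^TF(z)$ and $r=-2F$.

In model (b), $\theta$ is convex and $|F_i|\le1$ on $Z$. The $i$th coordinate contributes $z_iF_i(z)$ to $\Phi(z)$ if $F_i(z)\ge0$, and $(2-z_i)|F_i(z)|$ otherwise. Hence

$$\Phi(z)\ge\sum_i z_i|F_i(z)|\quad\text{and}\quad\Phi(z)\ge\|G(z)\|^2,\qquad z\in Z. \tag{4}$$

Moreover, $\Phi$ vanishes at every solution of (2).

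We use the following estimator from [15].

**Lemma 2.1.** *Let $K$ be odd, and let $\xi^1,\dots,\xi^K$ be independent vectors with independent standard Cauchy entries. For a fixed vector $v$, the estimate $\sqrt2\,\operatorname{median}_j|v^T\xi^j|$ lies in $[\|v\|_1,2\|v\|_1]$ with probability at least $1-2e^{-K/50}$.*

*Proof.* Each $v^T\xi^j$ has the law of $\|v\|_1\xi$, where $\xi$ is standard Cauchy. The events $|\xi|<1/\sqrt2$ and $|\xi|>\sqrt2$ each have probability $\frac2\pi\arctan(1/\sqrt2)<0.4$. By Hoeffding's inequality, each occurs in more than half of the trials with probability at most $e^{-K/50}$. □

For a parameter $p>0$, define

$$\beta(t)=\tfrac12e^{-p|t|},\qquad h(t)=t_++\beta(t)/p .$$

The function $h$ is twice continuously differentiable, and

$$\min\{h',1-h'\}=\beta,\qquad h''=p\beta,\qquad h(t)-th'(t)=\beta(t)\big(1/p+|t|\big). \tag{5}$$

The method keeps a weight on each candidate, and its iterate is the weighted mean. It smooths the $i$th hinge in (3) at a scale that tracks the weighted size of $|r_i|$ over the candidates.

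**Algorithm 2.2.**

**Input.** A level $\lambda\ge0$, a tolerance $\eta\in(0,1)$ and a failure probability $\delta\in(0,1)$. Put

$$p=8\ln\frac{64d}{\eta},\qquad \alpha=\frac1{128p},\qquad T=\Big\lceil\frac3\alpha\ln\frac{6d|\mathcal X|}{\eta}\Big\rceil,$$

and let $K$ be the least odd integer with $K\ge50\ln\frac{20dT}{\eta\delta}$. Set $\omega_0(x)=1/|\mathcal X|$ for $x\in\mathcal X$, $a_{0,i}=4$ for $1\le i\le d$, and $k:=0$.

**Step 0.** Compute

$$W_k=\sum_x\omega_k(x),\qquad z_k=\frac1{W_k}\sum_x\omega_k(x)\,x.$$

If $\Phi(z_k)\le\lambda+\eta$, return $z_k$. Otherwise, if $k=T$, stop and report failure.

**Step 1.** Put $t_{k,i}=W_kr_i(z_k)/a_{k,i}$. Using the same $K$ fresh Cauchy vectors for all $x\in\mathcal X$, compute the estimates $\hat u(x)$ of

$$u(x)=\sum_i\beta(t_{k,i})\,|r_i(x)|.$$

**Step 2.** Put $\ell_k(x)=\theta(x)$ in model (a), and $\ell_k(x)=\theta(z_k)+\nabla\theta(z_k)^T(x-z_k)$ in model (b). Set $\Delta(x)=\alpha\omega_k(x)$ if

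$$\ell_k(x)+\sum_ih'(t_{k,i})\,r_i(x)+\tfrac12\hat u(x)\le\lambda, \tag{6}$$

and $\Delta(x)=0$ otherwise.

**Step 3.** Using the same $K$ fresh Cauchy vectors for all $i$, compute the estimates $\hat\mu_i$ of

$$\mu_i=\sum_x\Delta(x)\,|r_i(x)|.$$

**Step 4.** Set $\omega_{k+1}=\omega_k+\Delta$, $a_{k+1,i}=a_{k,i}+\hat\mu_i$ and $k:=k+1$. Go to Step 0.

**Lemma 2.3.** *Each iteration uses at most $2K+3$ products.*

*Proof.* Step 0 uses one product. For a fixed $y\in\mathbf R^d$, the single product $B^Ty$ gives $y^Tr(x)$ for every candidate $x$. Thus Step 1 uses $K$ products, with $y_i=\xi_i^j\beta(t_{k,i})$. Step 2 uses one product with $y_i=h'(t_{k,i})$ and, in model (b), the product $H^Tz_k$. Finally, the vector $\sum_x\xi^j_x\Delta(x)r(x)$ is obtained by applying $B$ to $\sum_x\xi^j_x\Delta(x)x$, so Step 3 uses $K$ products. □

## 3. Convergence Analysis

The following conditions are in force throughout this section.

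**Assumption 3.1.**

(A1) On the convex hull of $\mathcal X$, we have $\theta\le1$ and $|r_i|\le4$ for all $i$.

(A2) Some candidate $x^\circ$ satisfies $\Phi(x^\circ)\le\lambda$.

(A3) In model (b), $\lambda\le\eta$.

Condition (A1) is automatic in model (b). We begin with an inequality for a single smoothed hinge.

**Lemma 3.2.** *Let $a>0$, $|t|\le1$ and $|\rho|\le\mu\le2\alpha a$. Put $t'=(at+\rho)/(a+\mu)$. Then*

$$(a+\mu)h(t')\le ah(t)+h'(t)\rho+\Big(\tfrac14\beta(t)+e^{-p/8}\Big)\mu .$$

*Proof.* We have $(a+\mu)(t'-t)=\rho-t\mu$, and $|\rho-t\mu|\le2\mu$. Therefore

$$|t'-t|\le4\alpha,\qquad (a+\mu)(t'-t)^2\le8\alpha\mu.$$

Between $t$ and $t'$ we have $h''\le pe^{4\alpha p}\beta(t)\le2p\beta(t)$. Taylor's theorem and (5) give

$$(a+\mu)h(t')\le ah(t)+h'(t)\rho+\beta(t)\big(1/p+|t|+8\alpha p\big)\mu .$$

Since $p\ge16$ and $8\alpha p=1/16$, the coefficient of $\mu$ is at most $\beta(t)(\frac18+|t|)$. This is at most $\beta(t)/4$ if $|t|\le\frac18$, and at most $e^{-p/8}$ if $\frac18<|t|\le1$. □

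Call a completed iteration $k$ *regular* if the following hold.

(R1) $\hat u(x^\circ)\le2u(x^\circ)$.

(R2) $\mu_i\le\hat\mu_i\le2\mu_i$ for every $i$.

(R3) The candidates with $\hat u(x)<u(x)$ have total $\omega_k$-weight at most $\eta W_k/(8d)$.

Condition (R3) allows some estimates to be wrong. This is why $K$ need not be proportional to $\ln|\mathcal X|$.

**Lemma 3.3.** *With probability at least $1-\delta$, all completed iterations are regular. In that case, for every index $k$ reached by the algorithm,*

(i) $a_{k,i}\ge\sum_x\omega_k(x)|r_i(x)|$, *and hence* $|t_{k,i}|\le1$;

(ii) $W_k\ge(1+\alpha)^k/|\mathcal X|$.

*Proof.* By Lemma 2.1, given the past, each estimate misses its interval with probability at most $q:=\eta\delta/(10dT)$. A union bound handles (R1) and (R2), and Markov's inequality handles (R3). An iteration is therefore irregular with probability at most $q(1+d+8d/\eta)\le\delta/T$. At most $T$ iterations are completed, which proves the first claim.

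Statement (i) holds for $k=0$ by (A1), and (R2) preserves it.

For (ii), the first identity in (5) gives $h'(t)\rho+\beta(t)|\rho|\le\rho_+$ for all real $t$ and $\rho$. Also $\ell_k\le\theta$ by convexity. By (R1), the left side of (6) at $x^\circ$ is at most $\Phi(x^\circ)\le\lambda$. So the weight of $x^\circ$ is multiplied by $1+\alpha$ in every iteration. □

Put $\Theta_k=\sum_x\omega_k(x)\theta(x)$ in model (a), and $\Theta_k=W_k\theta(z_k)$ in model (b). Our potential is

$$\Gamma_k=\Theta_k+\sum_ia_{k,i}\,h(t_{k,i})-\lambda W_k .$$

The definition of $h$ and Jensen's inequality give

$$\Gamma_k\ge W_k\big(\Phi(z_k)-\lambda\big)+\frac1p\sum_ia_{k,i}\,\beta(t_{k,i}). \tag{7}$$

In particular, $\Gamma_k>\eta W_k$ whenever $z_k$ is not returned in Step 0.

**Lemma 3.4.** *If iterations $0,\dots,k$ are completed and regular, then $\Gamma_{k+1}\le(1+\alpha/2)\Gamma_k$.*

*Proof.* We first show that

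$$\Theta_{k+1}-\Theta_k\le\sum_x\Delta(x)\ell_k(x)+\frac\alpha{32}\Gamma_k. \tag{8}$$

This is immediate in model (a). In model (b), put $v=\sum_x\Delta(x)(x-z_k)$, so that $z_{k+1}=z_k+v/W_{k+1}$. Expanding the quadratic $\theta$ gives

$$\Theta_{k+1}-\Theta_k=\sum_x\Delta(x)\ell_k(x)+\frac{v^THv}{W_{k+1}} .$$

The candidates are nonnegative, so $v_i$ is a difference of two numbers in $[0,\alpha W_kz_{k,i}]$. Thus $|v_i|\le\alpha W_kz_{k,i}$. By Lemma 3.3(i),

$$|(Hv)_i|=\frac12\Big|\sum_x\Delta(x)\big(r_i(x)-r_i(z_k)\big)\Big|\le\alpha a_{k,i}.$$

It follows that $v^THv/W_{k+1}\le\alpha^2\sum_iz_{k,i}a_{k,i}$.

To bound this sum, use (7), (4), $z_{k,i}\le1$ and $W_k|F_i(z_k)|=\frac12a_{k,i}|t_{k,i}|$. They give

$$\Gamma_k+\lambda W_k\ge\frac1{2p}\sum_iz_{k,i}a_{k,i}\Big(p|t_{k,i}|+e^{-p|t_{k,i}|}\Big)\ge\frac1{2p}\sum_iz_{k,i}a_{k,i}.$$

By (A3), $\lambda W_k\le\eta W_k<\Gamma_k$. Hence $v^THv/W_{k+1}\le4\alpha^2p\,\Gamma_k=\alpha\Gamma_k/32$, which proves (8).

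Next apply Lemma 3.2 with $a=a_{k,i}$, $t=t_{k,i}$, $\rho=\sum_x\Delta(x)r_i(x)$ and $\mu=\hat\mu_i$. Its hypotheses follow from (R2) and Lemma 3.3(i), and $t'=t_{k+1,i}$ because $r_i$ is affine. Sum over $i$, use $\hat\mu_i\le2\mu_i$, and add (8). We obtain

$$\begin{aligned}\Gamma_{k+1}-\Gamma_k\le{}&\sum_x\Delta(x)\Big[\ell_k(x)+\sum_ih'(t_{k,i})r_i(x)+\tfrac12u(x)-\lambda\Big]\\&+e^{-p/8}\sum_i\hat\mu_i+\frac\alpha{32}\Gamma_k .\end{aligned}$$

Suppose $\Delta(x)>0$. By (6), the bracket is nonpositive if $\hat u(x)\ge u(x)$, and it is at most $u(x)/2\le d$ in any case. By (R3), the first sum is therefore at most $\alpha\eta W_k/8$.

Also $\sum_i\hat\mu_i\le8d\alpha W_k$ and $e^{-p/8}=\eta/(64d)$, so the second term is at most $\alpha\eta W_k/8$. Since $\eta W_k<\Gamma_k$, the lemma follows. □

**Theorem 3.5.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 2.2 returns a point $z$ in the convex hull of $\mathcal X$ with $\Phi(z)\le\lambda+\eta$. It uses at most $(2K+3)(T+1)$ products.*

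*Proof.* The count follows from Lemma 2.3. Suppose that all iterations are regular and that the algorithm reports failure. By (A1), $\Gamma_0\le1+4d(1+\frac1{2p})\le6d$. Lemmas 3.3 and 3.4 give

$$\frac{\eta(1+\alpha)^T}{|\mathcal X|}\le\eta W_T<\Gamma_T\le6d\,(1+\alpha/2)^T .$$

Since $\ln\frac{1+\alpha}{1+\alpha/2}\ge\alpha/3$, we get $e^{\alpha T/3}<6d|\mathcal X|/\eta$. This contradicts the choice of $T$. □

## 4. Applications

In this section $\varepsilon,\delta\in(0,\frac12]$.

### 4.1. Monotone complementarity problems

**Theorem 4.1.** *Let $H\in\mathbf R^{n\times n}$ be monotone, with $|H_{ij}|\le\frac12$ and $|c_i|\le\frac12$. Suppose that (2) has an $s$-sparse solution $z_*$ with $\|z_*\|_1\le1$. Then*

$$O\Big(s\,\log^2\frac n\varepsilon\,\log\frac n{\varepsilon\delta}\Big)$$

*products with $H$ and $H^T$ suffice to find, with probability at least $1-\delta$, a point $z\in Z$ with $\|G(z)\|\le\varepsilon$.*

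*Proof.* Use model (b) with $\lambda=\eta=\varepsilon^2/2$. Put $J=\lceil(n+2)s/\eta\rceil$, and let $\mathcal X$ consist of the $s$-sparse points of $Z$ whose entries are multiples of $1/J$. Then $|\mathcal X|\le(nJ+1)^s$.

Rounding $z_*$ down gives a candidate $x^\circ$ with $\|x^\circ-z_*\|_1\le s/J$. On $Z$, with respect to the $\ell_1$-norm, $\theta$ is $\frac32$-Lipschitz and each $r_i$ is $1$-Lipschitz. Thus $\Phi(x^\circ)\le(n+2)s/J\le\lambda$, and Assumption 3.1 holds.

Theorem 3.5 and (4) give $\|G(z)\|^2\le\Phi(z)\le\varepsilon^2$. Finally, $T=O(s\log^2(n/\varepsilon))$ and $K=O(\log(n/(\varepsilon\delta)))$. □

**Note.** For unscaled data, suppose that bounds $R\ge\|z_*\|_1$ and $L\ge2\max_{i,j}\{R|H_{ij}|,|c_i|\}$ are known. Apply the theorem to $RH/L$ and $c/L$ with tolerance $\varepsilon/\max\{1,R,L\}$, and multiply the result by $R$. If $s$ is unknown, one can try $s=1,2,4,\dots$ at a constant-factor cost, because every returned point has passed the test in Step 0. For the matrix in Section 1.1, only products with $A^TA$ are needed once $c$ is known.

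### 4.2. Recovery of sparse signals

For problem (1), separate access to $A$ and $A^T$ removes the dependence on $\varepsilon$ altogether. We use a sketched quadratic model, as in [11], to discard supports within the standard randomized procedure for finding a minimum.

We need the following standard fact (see [16, Lemma 5.1]). There is an absolute constant $C$ such that, if $K\ge C(j+\ln(1/\delta'))$, a matrix with $K$ rows and independent $N(0,1/K)$ entries preserves all squared norms on a fixed subspace of dimension at most $j$, within factors $1\pm\frac15$, with probability at least $1-\delta'$.

Apply this to the span of every set of $\min\{2s,n\}$ columns of $A$, and multiply the Gaussian matrix by $\sqrt{5/8}$. We obtain a matrix $\Pi$ with $O(s\log(en/s)+\log(1/\delta))$ rows such that, with probability at least $1-\delta/2$,

$$\tfrac12\|Av\|^2\le\|\Pi Av\|^2\le\tfrac34\|Av\|^2\quad\text{for all $2s$-sparse }v. \tag{9}$$

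**Algorithm 4.2.**

**Input.** Compute $\Pi A$, using one product with $A^T$ for each row. Let $\mathcal S_0$ be the family of all $s$-element subsets of $\{1,\dots,n\}$. Put $T=\lceil\log_2(2|\mathcal S_0|/\delta)\rceil$ and $k:=0$.

**Step 0.** If $k=T$ or $\mathcal S_k$ is empty, report failure. Otherwise draw $S$ uniformly from $\mathcal S_k$, and read the corresponding $s$ columns of $A$.

**Step 1.** Compute a minimizer $y$ of $f$ among vectors supported in $S$, and compute $g=A^T(Ay-b)$. If $\|g\|_\infty\le\tau$, return $y$.

**Step 2.** Let $\mathcal S_{k+1}$ consist of those $S'\in\mathcal S_k$ for which some $w$ supported in $S'$ satisfies

$$D(w):=g^T(w-y)+\|\Pi A(w-y)\|^2+\tau\|w\|_1-\tau\|y\|_1<0.$$

Set $k:=k+1$ and go to Step 0.

The subproblems are convex quadratic programs in $2s$ variables with known data, so each can be solved exactly in finitely many operations.

**Theorem 4.3.** *Let $A$, $b$ and $\tau>0$ be such that (1) has an $s$-sparse minimizer. With probability at least $1-\delta$, Algorithm 4.2 returns an exact $s$-sparse minimizer. It uses $O(s^2\log(en/s)+s\log(1/\delta))$ products with $A$ and $A^T$.*

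*Proof.* Each iteration uses $s+1$ products, which gives the count. Since $y$ is optimal on $S$, it is a global minimizer exactly when $\|g\|_\infty\le\tau$.

Fix $\Pi$ satisfying (9), and consider an iteration that does not return. For $s$-sparse $w$, expanding $f$ at $y$ gives

$$f(w)-f(y)\le D(w)\le f(w)-f(y)+\tfrac14\|A(w-y)\|^2. \tag{10}$$

Let $w_*$ be an $s$-sparse minimizer. Expanding $f$ at $w_*$ and using optimality gives $f(y)-f(w_*)\ge\frac12\|A(y-w_*)\|^2$. By the right inequality in (10),

$$D(w_*)\le\tfrac12\big(f(w_*)-f(y)\big)<0.$$

So a set containing the support of $w_*$ is never discarded.

By the left inequality in (10), the minimum of $f$ on each surviving set $S'$ is strictly smaller than its minimum on $S$. Since $S$ is uniform in $\mathcal S_k$, the expected number of survivors is at most $|\mathcal S_k|/2$.

Regard the family as empty after a return. The probability that no return occurs is then at most $\mathbf E|\mathcal S_T|\le2^{-T}|\mathcal S_0|\le\delta/2$. Adding the probability that (9) fails completes the proof. □

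### 4.3. Restoration with general data terms

Impulse noise, quantization and one-bit measurements lead to losses other than least squares. The next result needs neither smoothness nor strong convexity, and it does not assume that a minimizer is sparse.

**Theorem 4.4.** *Let $A\in\mathbf R^{m\times n}$ satisfy $|A_{ij}|\le1$. Let $E$ be a convex subset of the unit $\ell_1$-ball that contains an $s$-sparse vector. Let $\varphi:E\to[0,1]$ be convex, and let $\psi_1,\dots,\psi_m$ be convex and $1$-Lipschitz on $[-1,1]$. Put*

$$\Psi(w)=\varphi(w)+\sum_{i=1}^m\psi_i\big((Aw)_i\big).$$

*Then $O(s\log^4(mn/(\varepsilon\delta)))$ products with $A$ and $A^T$ suffice to find, with probability at least $1-\delta$, a point $w\in E$ with*

$$\Psi(w)\le\inf\{\Psi(v):v\in E,\ v\text{ is $s$-sparse}\}+\varepsilon .$$

*Proof.* Put $\eta=\varepsilon/5$. Interpolate each $\psi_i$ linearly at $O(m/\eta)$ knots $t_j$ with spacing at most $\eta/m$. The interpolant is convex and $1$-Lipschitz, and it lies between $\psi_i$ and $\psi_i+\eta/m$. On $[-1,1]$ it equals a constant plus

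$$(c_0t+1)_++\sum_j\big(c_j(t-t_j)\big)_+,\qquad |c_0|\le1,\quad 0\le c_j\le2 .$$

We thus obtain a function $\Phi$ of model (a), with $\theta=\varphi$ and $d=O(m^2/\eta)$, and a constant $C_0$ such that $\Psi\le\Phi+C_0\le\Psi+\eta$ on $E$. Condition (A1) holds. Each row of $B$ is a known multiple of a row of $A$, so a product with $B$ or $B^T$ costs one product with $A$ or $A^T$.

Divide the $s$-sparse vectors of the unit $\ell_1$-ball into $(mn/\eta)^{O(s)}$ cells of $\ell_1$-diameter at most $\eta/m$. For each cell meeting $E$, choose a point of the intersection at which $\varphi$ is within $\eta$ of its infimum there. These points form $\mathcal X$. The value $\Phi_{\mathcal X}=\min_{\mathcal X}\Phi$ exceeds the infimum of $\Phi$ over the $s$-sparse points of $E$ by at most $2\eta$.

Now bisect on the level. Start with $\lambda_-=0$ and $\lambda_+=\Phi(x)\le1+4d$ for some candidate $x$, and store $x$. Run Algorithm 2.2 at the midpoint. If it returns a point, store that point and lower $\lambda_+$ to the midpoint. Otherwise raise $\lambda_-$ to the midpoint. After $O(\log(m/\eta))$ runs, $\lambda_+-\lambda_-\le\eta$.

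Divide $\delta$ equally among the runs. By Theorem 3.5, with probability at least $1-\delta$, we have $\lambda_-\le\Phi_{\mathcal X}$ throughout. The stored point then satisfies $\Phi(w)\le\lambda_++\eta\le\Phi_{\mathcal X}+2\eta$. The total error in $\Psi$ is at most $5\eta$, and each run uses $O(s\log^3(mn/(\varepsilon\delta)))$ products. □

Taking $\varphi=0$ and $\psi_i(t)=(t-b_i)_+$ solves $Aw\le b$ to total violation $\varepsilon$ whenever the system has an $s$-sparse solution in $E$. No margin is required, and any number of constraints may be active.

## 5. Lower Bounds

Both lower bounds concern problem (1) and allow products with $A$ and $A^T$. One product with $H$ costs two such products, so they also apply to (2).

The first proof adapts an idea of Braverman et al. [17]: after too few products, a Gaussian matrix may still be nearly singular.

**Theorem 5.1.** *Let $2\le s\le n$ and $\tau=1/(200s^4)$. Consider the problems (1) with $A\in\mathbf R^{s\times n}$ and $\|A\|_F^2+\|b\|^2\le4s^2$ that have an $s$-sparse minimizer. No randomized method with at most $s-2$ products returns, with probability at least $2/3$ on each of them, a vector $w$ such that*

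$$\|A^T(Aw-b)\|_\infty\le2\tau. \tag{11}$$

*Proof.* We make the last $n-s$ columns zero and omit them. Every minimizer is then $s$-sparse. Let $A\in\mathbf R^{s\times s}$ and $b$ have independent standard Gaussian entries. By Markov's inequality the norm condition holds with probability at least $\frac12$. It therefore suffices to show that a deterministic method achieves (11) with probability less than $\frac13$.

Let $\sigma$ be the least singular value of $A$, and put $\kappa=\sqrt{2/\pi}$. If $\sigma\le t$, some column is within $t\sqrt s$ of the span of the others. Each such distance is distributed as $|N(0,1)|$, so

$$\mathbf P(\sigma\le t)\le\kappa s^{3/2}t. \tag{12}$$

Give the method the additional product $Aw$, where $w$ is its output. The event

$$\mathcal E=\{\|Aw-b\|\le\rho,\ \|w\|\le R\}$$

is then determined by the transcript, which consists of $b$ and at most $s-1$ products. On $\mathcal E\cap\{\sigma\le t\}$, the left singular vector $u$ belonging to $\sigma$ satisfies $|u^Tb|\le\rho+tR$. Since $b$ is independent of $A$,

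$$\mathbf P(\mathcal E,\ \sigma\le t)\le\kappa^2s^{3/2}\,t\,(\rho+tR). \tag{13}$$

Let $X$ and $Y$ be the spans of the vectors to which $A$ and $A^T$, respectively, were applied. Each product reveals linear functions of $A$ chosen from earlier answers. By induction, given the transcript, the block of $A$ from $X^\perp$ to $Y^\perp$ is still standard Gaussian, and the other blocks are known.

Put $V=(A^TY)^\perp$. Then $A$ maps $V$ into $Y^\perp$, and almost surely these two spaces have the same dimension. Since $\dim X+\dim Y\le s-1$, the transcript lets us choose a unit vector $x\in V\cap X^\perp$. Conditionally, $Ax$ is standard Gaussian in $Y^\perp$ and independent of the restriction of $A$ to $x^\perp$.

Choose a unit vector $y\in Y^\perp$ orthogonal to $A(V\cap x^\perp)$, depending only on that restriction. The least singular value of the square map $A:V\to Y^\perp$ is at most $|y^TAx|$, and it is at least $\sigma$. Hence

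$$\mathbf P(\mathcal E,\ \sigma\le t)\ge\mathbf P(\mathcal E)\,\mathbf P(|N(0,1)|\le t).$$

Compare this with (13), divide by $t$, and let $t\to0$ and then $R\to\infty$. We obtain

$$\mathbf P(\|Aw-b\|\le\rho)\le s^{3/2}\rho. \tag{14}$$

If (11) holds and $\sigma>s^{-3/2}/10$, then $\|Aw-b\|\le20\tau s^2=1/(10s^2)$. By (12) and (14), the probability of (11) is at most $\frac1{10}+\frac1{10}<\frac13$. □

Condition (11) follows from $\|G(z)\|\le\tau$, and also from $f(w)-\min f\le\tau^2/(8s^2)$. These instances satisfy $\|w_*\|_1\le\|b\|^2/(2\tau)$, so scaling them as in Section 4 costs only powers of $s$. Thus Theorems 4.1 and 4.4 are optimal up to their logarithmic factors when $\varepsilon\le s^{-C}$ for a suitable absolute constant $C$, with $m\ge s$ in Theorem 4.4.

Our last result shows that randomization is essential. Its proof uses a resisting oracle (compare [18]) and a standard determinant-doubling argument.

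**Theorem 5.2.** *Let $m\ge2$ and $(m-1)\log_2(2n+1)<n$. Let $b\in\mathbf R^m$ be a unit vector and $\tau=\frac12$. For every deterministic method with at most $m-2$ products, there is $A\in\mathbf R^{m\times n}$ with $\|A\|_F^2\le9mn^2$ such that (1) has a $1$-sparse minimizer and the output $w$ satisfies*

$$f(w)-\min f\ge\frac1{8m}.$$

*Proof.* Treat the output as a last vector to which $A$ is applied. Let $X$ be the span of the vectors to which $A$ has been applied so far, and let $P$ be its orthogonal projector. We maintain a set $I\subset\{1,\dots,n\}$, initially empty, with coordinate projector $P_I$. Put

$$M=\mathrm{Id}+2nPP_IP.$$

Whenever $X$ grows, repeatedly add to $I$ an index $i\notin I$ with $2n(Pe_i)^TM^{-1}Pe_i>1$, until there is none.

Each addition more than doubles $\det M$. Also $\det M=\det(\mathrm{Id}+2nP_IPP_I)$ does not decrease when $X$ grows, and it is at most $(2n+1)^{\dim X}$. Hence $|I|\le(m-1)\log_2(2n+1)<n$ at all times.

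After the additions, the Cauchy–Schwarz inequality gives

$$x_i^2\le\frac{\|x\|^2}{2n}+\|P_Ix\|^2\qquad(x\in X,\ i\notin I),$$

and the same bound is trivial for $i\in I$. Summing over $i$ gives $\|x\|^2\le2n\|P_Ix\|^2$, so $|\mathbf 1^Tx|\le\sqrt2\,n\|P_Ix\|$ on $X$. Consequently, at the $l$th application of $A$ we can choose $g_l$ supported in $I$ such that

$$\|g_l\|\le\sqrt2\,n,\qquad g_l^Tx=\mathbf 1^Tx\quad(x\in X).$$

Also choose a unit vector $y_l\in\mathbf R^m$ orthogonal to $b$, to $y_1,\dots,y_{l-1}$, and to all vectors to which $A^T$ has been applied. These are at most $m-1$ conditions. With $g_0=0$, answer every product using the current matrix

$$A=b\mathbf 1^T+\sum_l y_l(g_l-g_{l-1})^T .$$

A new term changes no earlier answer, since $g_l-g_{l-1}$ is orthogonal to the previous space $X$ and $y_l$ is orthogonal to the previous arguments of $A^T$. The final matrix is therefore consistent with the whole run, and $\|A\|_F^2\le n+8(m-1)n^2$.

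For any $w$, writing $t=\mathbf 1^Tw$ and using $\|w\|_1\ge t$, we have

$$f(w)\ge\frac38+\frac12\Big(t-\frac12\Big)^2+\frac12\sum_l\big((g_l-g_{l-1})^Tw\big)^2 .$$

If $j\notin I$, then $Ae_j=b$ and $f(e_j/2)=\frac38$, so $e_j/2$ is a minimizer. For the output, the at most $m-1$ numbers $(g_l-g_{l-1})^Tw$ sum to $t$. Thus

$$f(w)-\frac38\ge\frac12\Big(t-\frac12\Big)^2+\frac{t^2}{2(m-1)}\ge\frac1{8m}.\qquad\square$$

The same bound on products holds for the residual of (2). For $z=(u,v)\ge0$, put $Q(z)=\frac12\|A(u-v)-b\|^2+\frac12\|z\|_1$, so that $Q(z)\ge f(u-v)$. If $\|G(z)\|\le\varepsilon$, convexity gives

$$Q(z)-\tfrac38\le\varepsilon\big(1+\|z\|_1+\|Hz+c\|_1\big)\le\varepsilon\,n^{O(1)}\big(1+Q(z)\big).$$

Take $m$ of order $n/\log n$. At tolerance $n^{-C}$, for a suitable absolute constant $C$, every deterministic method then needs $\Omega(n/\log n)$ products on some problem with a $1$-sparse solution. On the same problems, Algorithm 4.2 finds an exact solution with $O(\log n)$ products, with probability at least $1-1/n$.

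## Conclusion

For scaled monotone linear complementarity problems with an $s$-sparse solution, the randomized matrix-vector complexity at high accuracy is $s$, up to logarithmic factors. No restricted isometry, condition number or nondegeneracy assumption is involved. The same holds for separable convex Lipschitz data terms. The $\ell_1$-regularized least squares problem also admits exact termination after $O(s^2\log(en/s))$ products. Deterministic methods cannot have such guarantees.

We have not obtained these product counts in polynomial time: Algorithm 2.2 enumerates $(n/\varepsilon)^{O(s)}$ candidates in Theorem 4.1, and Algorithm 4.2 enumerates $\binom ns$ supports. Whether this can be avoided for arbitrary matrices remains open, as does the gap between $s$ and $s^2\log(en/s)$ for exact termination.
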